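\documentclass{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Least Expected Number of Vertices of a Planar Slice of a Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How few vertices can a random planar cross-section of a convex polytope have on average? For a centrally symmetric polytope of any dimension, cut by a plane with any fixed orientation and a uniformly random position, we show that the answer is $4$, the value for the hypercube, and we find all cases of equality. For isotropic planes and arbitrary polytopes in minimal surface area position, the unique minimizer is the regular simplex. We also show that the hypercube minimizes the expected number of facets of a hyperplane slice among centrally symmetric polytopes, and we prove Zwierzy\'nski's ridge conjecture for centrally symmetric polytopes, which covers all central sections of hypercubes.
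\end{abstract}

Swan \cite{Swan} proposed the hypercube as a yardstick for what the cross-sections of a high-dimensional object look like. He showed that its $k$-dimensional slices have $2^k$ vertices on average, whatever their orientation. This note asks how other polytopes measure up. For $k=2$ we will see that the hypercube is extremal: no centrally symmetric polytope has simpler slices on average. Moreover, for isotropic planes, no polytope at all falls much below it unless one of its shadows is comparable in size to its whole surface.

In what follows $K\subset\mathbb R^n$ is an $n$-dimensional convex polytope with $n\ge3$, and \textit{symmetric} means $K=-K$. A \textit{ridge} is a face of dimension $n-2$. We write $V_d$ for $d$-dimensional volume and $P_N$ for orthogonal projection onto $N$. There are two natural kinds of random slice.
\begin{itemize}
\item Fix a linear subspace $E$, the \textit{orientation}, and let $N=E^\perp$. Take $K\cap(\tau+E)$ with $\tau$ uniform in $P_N(K)$. When $\dim E=2$, we write $\#(K,E)$ for the expected number of vertices.
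\item Take an \textit{isotropic} plane, that is, one drawn from the motion-invariant measure on the $2$-flats meeting $K$. We write $\#(K)$ for the expected number of vertices. It is the average of $\#(K,E)$ over $E$ with weight $V_{n-2}(P_N(K))$.
\end{itemize}
We will prove four statements, of which the first two are the main ones.
\begin{itemize}
\item[\textbf{(A)}] \textit{If $K$ is symmetric, then $\#(K,E)\ge4$ for every plane $E$. Equality holds if and only if $E$ lies in a subspace $L$ such that all slices parallel to $L$ through the interior of $K$ are parallelotopes. Also $\#(K)\ge4$, with equality if and only if $K$ is a parallelotope.}

\item[\textbf{(B)}] \textit{If $K$, symmetric or not, has the least surface area among its affine images of the same volume, then
\[
\#(K)\ge\frac{2\pi}{\arccos(-1/n)},
\]
with equality if and only if $K$ is a regular simplex. For $K$ in arbitrary position, $\#(K)\ge4-16\varepsilon$, where $\varepsilon$ is the largest volume of a hyperplane projection of $K$ divided by the surface area of $K$.}

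\item[\textbf{(C)}] \textit{If $K$ is symmetric, then its hyperplane slices of any fixed orientation have at least $2(n-1)$ facets on average. The hypercube gives equality.}

\item[\textbf{(D)}] \textit{Suppose $K$ is symmetric and, for each $k\ge1$, the affine hull of every face of codimension $k$ is at distance at least $\sqrt k$ from the origin. Then the ridges of $K$ have total $(n-2)$-volume at least $2^n\binom n2$, the value for $[-1,1]^n$.}
\end{itemize}

The difficulty in (A) is that off-center slices of a symmetric polytope need not be symmetric, and they may well be triangles. The claim is that other slices always make up for the triangles. Without symmetry this fails: a triangular prism has an orientation in which every slice is a triangle.

Both (A) and (B) can be read as statements about dihedral angles. By formula (\ref{angle}) below, if the dihedral angles are averaged with the ridge volumes as weights, then \textit{the mean dihedral angle of a symmetric polytope is at least a right angle, with equality only for parallelotopes}. Likewise, every polytope in minimal surface area position has mean dihedral angle at least $\arccos(1/n)$. For $n=3$, (A) says that the total edge length of a symmetric polyhedron is at least four times its diameter and at least eight times its mean width.

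The closest earlier work besides \cite{Swan} is that of B\'ar\'any and Domokos \cite{BD}, who determined the symmetric $3$-polytopes for which $\#(K,E)$ does not depend on $E$. Lower bounds for the skeleta of general convex bodies were studied in \cite{FS,Burton}. B\'ar\'any and Lov\'asz \cite{BL} showed that a simple symmetric $n$-polytope has at least $2^n$ vertices, a result that concerns the polytope itself rather than its off-center slices.

The hypothesis of (D) holds for every $n$-dimensional central section of a hypercube $[-1,1]^m$, since a face of codimension $k$ has at least $k$ coordinates fixed at $\pm1$. The analogous bound for the volume of such sections is Vaaler's theorem \cite{Vaaler}. The one for surface area is due to Zwierzy\'nski \cite{Zw}, following Karasev \cite{Karasev}. Zwierzy\'nski conjectured (D), without the symmetry assumption \cite[Conjecture 5.2]{Zw}. It was known for $n=3$ \cite{BE}, and he proved it for boxes and for symmetric polytopes whose facets are all at distance exactly $1$.

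\medskip
We begin by writing the expected number of vertices in terms of ridges. Let $F_i$ be the facets of $K$, with outer unit normals $u_i$, volumes $S_i$ and equations $\langle u_i,x\rangle=h_i$. When $F_i\cap F_j$ is a ridge $R_{ij}$, let $r_{ij}$ be its volume and $\theta_{ij}\in(0,\pi)$ the angle between $u_i$ and $u_j$, so that the dihedral angle is $\pi-\theta_{ij}$. Sums over $i<j$ run over ridges.

As in \cite{Swan}, for almost every $\tau$ the vertices of a planar slice correspond to the ridges it meets, and it meets $R_{ij}$ exactly when $\tau\in P_N(R_{ij})$. Hence
\[
\#(K,E)=\frac{\sum_{i<j}V_{n-2}(P_N(R_{ij}))}{V_{n-2}(P_N(K))}.
\]
By Kubota's formula \cite{SW}, the average of $V_{n-2}(P_N(\cdot))$ over $N$ is a constant multiple of the $(n-2)$nd intrinsic volume. This intrinsic volume is $r_{ij}$ for a ridge and $\sum_{i<j} r_{ij}\theta_{ij}/2\pi$ for $K$. Therefore
\begin{equation}\label{angle}
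\#(K)=\frac{2\pi}{\bar\theta},\qquad\text{where}\quad
\bar\theta=\frac{\sum_{i<j}r_{ij}\theta_{ij}}{\sum_{i<j}r_{ij}}.
\end{equation}

For the hypercube, the denominator of $\#(K,E)$ can be evaluated by tiling a zonotope. No such tiling is available in general, and in its place we use the \textit{Hessian of the volume}, $H_{ij}=\partial^2V_n(K)/\partial h_i\partial h_j$. We also write $H(\varphi,\psi)=\sum_{i,j}H_{ij}\varphi_i\psi_j$. The following facts hold for every polytope, simple or not \cite[Theorems 2.4 and A.10]{Izm}.\footnote{The last two are a form of Minkowski's quadratic inequality and of Bol's description of its equality cases.}
\begin{itemize}
\item For $i\ne j$, we have $H_{ij}=r_{ij}/\sin\theta_{ij}$ if $F_i\cap F_j$ is a ridge, and $H_{ij}=0$ otherwise.
\item The kernel of $H$ consists of the vectors $(\langle u_i,z\rangle)_i$ with $z\in\mathbb R^n$.
\item $H$ has exactly one positive eigenvalue.
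\end{itemize}
By homogeneity, $H(h,\varphi)=(n-1)\sum_iS_i\varphi_i$ and $H(h,h)=n(n-1)V_n(K)>0$. It follows that
\begin{equation}\label{hodge}
\sum_iS_i\varphi_i=0\quad\Longrightarrow\quad H(\varphi,\varphi)\le0,
\end{equation}
with equality only when $\varphi$ is in the kernel. In words, if the facets are shifted so that the volume is unchanged to first order, it cannot grow to second order. Both (A) and (B) come from a suitable choice of shifts.

\medskip
To prove (A), choose an orthonormal basis $e_1,e_2$ of $E$ and put $x_i=\langle u_i,e_1\rangle$ and $y_i=\langle u_i,e_2\rangle$. Take the basis generic, so that $x_i=0$ only when $y_i=0$ as well. Define the slope $s_i=y_i/x_i$, with $s_i=0$ if $x_i=0$. The Jacobian of $P_N$ on a ridge equals the Jacobian of the projection between the complementary planes $\operatorname{span}\{u_i,u_j\}$ and $E$. Thus
\begin{equation}\label{jac}
V_{n-2}(P_N(R_{ij}))=r_{ij}\frac{|x_iy_j-x_jy_i|}{\sin\theta_{ij}}=H_{ij}\,|x_ix_j|\,|s_i-s_j|.
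\end{equation}

For each real $t$, let $\varphi^t_i=x_i$ if $s_i>t$, and $\varphi^t_i=0$ otherwise. This shift slides the facets of slope greater than $t$ along $e_1$ and leaves the others in place. Since $x=(x_i)$ lies in the kernel of $H$,
\[
H(\varphi^t,\varphi^t)=H(\varphi^t,\varphi^t-x)=-\sum_{i,j:\ s_j\le t<s_i}H_{ij}x_ix_j.
\]
Each pair $\{i,j\}$ appears here for an interval of $t$ of length $|s_i-s_j|$. Integrating and using (\ref{jac}), we get
\[
-\int_{\mathbb R}H(\varphi^t,\varphi^t)\,dt=\sum_{i<j}\operatorname{sign}(x_ix_j)\,V_{n-2}(P_N(R_{ij})).
\]
The right side is the integral over $\tau$ of a signed count of the vertices of the slice. At the vertex on $R_{ij}$, the two edges have outer normals $(x_i,y_i)$ and $(x_j,y_j)$. So the sign is negative at exactly two vertices, the leftmost and the rightmost, and the signed count is the number of vertices minus $4$. For every polytope, then,
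\begin{equation}\label{identity}
\bigl(\#(K,E)-4\bigr)\,V_{n-2}(P_N(K))=-\int_{\mathbb R}H(\varphi^t,\varphi^t)\,dt.
\end{equation}
If $K$ is symmetric, opposite facets have equal volumes, equal slopes and opposite values of $x_i$. Hence $\sum_iS_i\varphi^t_i=0$, and (\ref{hodge}) gives $\#(K,E)\ge4$.

Suppose equality holds. Since $\varphi^t$ is a right-continuous step function of $t$, every $\varphi^t$ lies in the kernel. Let $t_1,\dots,t_q$ be the distinct slopes of the facets with $x_i\ne0$. The jumps of $\varphi^t$ provide vectors $z_1,\dots,z_q$ such that
\[
\langle u_i,z_l\rangle=\begin{cases}x_i&\text{if }s_i=t_l,\\0&\text{otherwise.}\end{cases}
\]
These vectors are linearly independent. Their span $L$ contains $e_1=\sum z_l$ and $e_2=\sum t_lz_l$. On a flat parallel to $L$, with coordinates along the $z_l$, each facet inequality involves at most one coordinate, so the slices are parallelotopes. Conversely, if the slices parallel to some $L\supseteq E$ are parallelotopes, then Swan's theorem applies within each of them, and $\#(K,E)=4$ by Fubini's theorem.

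Averaging over $E$ gives $\#(K)\ge4$, and equality forces $\#(K,E)=4$ for almost every $E$. For generic $E$, all $x_i$ are nonzero and nonparallel facets have different slopes. Then $K$ has $2q\le2n$ facets and is a parallelotope. This proves (A).

\medskip
Without symmetry we need other shifts, and for (B) we take quadratic ones.\footnote{Quadratic test functions were used for a different purpose by E.~Milman \cite{Milman}, for the smooth analogue of $H$.} Put
\[
\Lambda=\frac{\sum_iS_i\,u_iu_i^T}{\sum_iS_i},\qquad \delta=2\lambda-\operatorname{tr}\Lambda^2,
\]
where $\lambda$ is the largest eigenvalue of $\Lambda$. Since $\Lambda$ is positive definite with trace $1$, we have $0<\lambda\le\delta\le2\lambda-\lambda^2<1$. We claim that every polytope satisfies
\begin{equation}\label{general}
\#(K)\ge\frac{2\pi}{\arccos(-\delta)}.
\end{equation}

Taking $z=u_i$ in the description of the kernel gives $H_{ii}=-\sum_{j\ne i}H_{ij}\cos\theta_{ij}$, and so
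\[
H(\varphi,\varphi)=\sum_{i<j}H_{ij}\bigl(2\varphi_i\varphi_j-(\varphi_i^2+\varphi_j^2)\cos\theta_{ij}\bigr).
\]
Each entry of the matrices $\Phi_i=u_iu_i^T-\Lambda$, viewed as a function of $i$, satisfies the hypothesis of (\ref{hodge}). With $\lambda_i=u_i^T\Lambda u_i$, we have $\operatorname{tr}(\Phi_i\Phi_j)=\langle u_i,u_j\rangle^2-\lambda_i-\lambda_j+\operatorname{tr}\Lambda^2$. Summing (\ref{hodge}) over all entries therefore yields
\[
\sum_{i<j}H_{ij}(1-\cos\theta_{ij})\bigl(\cos\theta_{ij}+\lambda_i+\lambda_j-\operatorname{tr}\Lambda^2\bigr)\ge0.
\]
Since $\lambda_i\le\lambda$, this implies $\sum_{i<j}r_{ij}\,g(\theta_{ij})\ge0$, where
\[
g(\theta)=(\cos\theta+\delta)\tan(\theta/2)=\sin\theta-(1-\delta)\tan(\theta/2).
\]
The function $g$ is strictly concave on $(0,\pi)$. By Jensen's inequality $g(\bar\theta)\ge0$, that is, $\cos\bar\theta\ge-\delta$. Now (\ref{general}) follows from (\ref{angle}).

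Let $e$ be a unit eigenvector for $\lambda$. By Cauchy's projection formula, $\lambda\le\sum_iS_i|\langle u_i,e\rangle|/\sum_iS_i\le2\varepsilon$. Since $\arccos(-\delta)\le\frac\pi2(1+\delta)$, we obtain $\#(K)\ge4-4\delta\ge4-16\varepsilon$.

By Petty's theorem \cite{Petty}, $K$ is in minimal surface area position exactly when $\Lambda=I/n$. Then $\delta=1/n$, and (\ref{general}) is the bound in (B). The regular simplex attains it. Conversely, equality forces $\cos\theta_{ij}=-1/n$ on every ridge, and it puts every entry of $(\Phi_i)_i$ in the kernel. So for fixed $j$ there is a vector $z$ with
\[
\langle u_i,u_j\rangle^2-\tfrac1n=\langle u_i,z\rangle\quad\text{for all }i.
\]
The equation $t^2-\frac1n=(1-\frac1n)t$ has roots $1$ and $-\frac1n$. Hence $z-(1-\frac1n)u_j$ is orthogonal to $u_j$ and to the normals of the adjacent facets. These span $\mathbb R^n$, so $z=(1-\frac1n)u_j$, and therefore $\langle u_i,u_j\rangle=-\frac1n$ for all $i\ne j$. Since $|\sum u_i|^2\ge0$, there are only $n+1$ facets, and $K$ is a regular simplex. This proves (B).

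\medskip
Hyperplane slices call for a different argument. Let $\ell$ be a linear functional with kernel $E$, and let $\operatorname{wd}(G)$ denote the length of the interval $\ell(G)$. The expected number of facets of a slice is $\sum_i\operatorname{wd}(F_i)/\operatorname{wd}(K)$. For the hypercube this equals $2(n-1)$, because each edge direction occurs in $2(n-1)$ facets.

Let $v_1,\dots,v_m$ span $\mathbb R^n$. For $c\in\mathbb R^m$ define
\[
Q=\{x:|\langle v_i,x\rangle|\le c_i\text{ for all }i\},\qquad G_i=\{x\in Q:\langle v_i,x\rangle=c_i\}.
\]
We claim that if $p\in Q$ and all $G_i$ are nonempty, then
\begin{equation}\label{width}
\sum_{i=1}^m\operatorname{wd}(G_i)\ge2(n-1)\ell(p).
\end{equation}
This gives (C): take $Q=K$, with one $G_i$ from each pair of opposite facets, and let $p$ maximize $\ell$, so that $2\ell(p)=\operatorname{wd}(K)$.

We use induction on $m$. Keeping $p$ and the $v_i$ fixed, the vectors $c$ satisfying the hypotheses form a polyhedron in the nonnegative orthant. On it, the left side of (\ref{width}) is nonnegative, and it is concave because $G_i$ at a convex combination of two vectors $c$ contains the corresponding Minkowski combination. So it suffices to treat a vertex $c$ of this polyhedron. If one of the $m$ constraints can be dropped without changing $Q$, the remaining $v_i$ still span and induction applies. (This cannot happen when $m=n$.)

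Otherwise, for each $j$ there is a point $x^j$ with $\langle v_j,x^j\rangle>c_j$ that satisfies the other constraints. After shrinking it slightly toward the origin, it strictly satisfies those of them with $c_i>0$. Suppose $c_i>|\langle v_i,p\rangle|$ for some $i$. Then after a small change of $c_i$ in either direction, $p$ is still in $Q$, and a suitable multiple of each $x^j$ is still in $G_j$. This is impossible at a vertex. So, after changing the signs of some $v_i$, we have $c_i=\langle v_i,p\rangle$ for all $i$.

Now $p$ lies in the pointed cone $\{x:\langle v_i,x\rangle\ge0\text{ for all }i\}$. Write $p=\sum_s\gamma_s$ with each $\gamma_s$ on an extreme ray, and hence orthogonal to at least $n-1$ of the $v_i$. Every sum $\sum_s\pm\gamma_s$ lies in $Q$, and it lies in $G_i$ if minus signs occur only at vectors $\gamma_s\perp v_i$. Therefore
\[
\sum_i\operatorname{wd}(G_i)\ge\sum_i\ \sum_{s:\,\gamma_s\perp v_i}2|\ell(\gamma_s)|\ge2(n-1)\sum_s|\ell(\gamma_s)|\ge2(n-1)\ell(p).
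\]
This proves (C).

\medskip
It remains to deduce (D) from (A). The plan is to share out the Gaussian measure of $\mathbb R^n$ among the ridges. A sharp ridge may receive more per unit volume than a ridge of the hypercube does, but (A) limits how sharp the ridges can be on average.

Fix an ordered pair $(i,j)$ of adjacent facets. Let $\rho$ be the distance from the origin to the affine hull of $R_{ij}$. Let $b$ be the signed distance from $h_iu_i$ to this affine hull, positive when $h_iu_i$ is on the same side as $F_i$. Write $h_i=\rho\cos\alpha_{ij}$ and $b=\rho\sin\alpha_{ij}$ with $|\alpha_{ij}|<\pi/2$. Looking in the plane of $u_i$ and $u_j$, we see that $\alpha_{ij}+\alpha_{ji}=\theta_{ij}$.

Divide $\mathbb R^n$ into the cones over the facets, and write $F_i$ as a signed sum of pyramids with apex $h_iu_i$ over its ridges. The cone over one such pyramid consists of the points $(z_1-z_2)h_iu_i+z_2x$ with $z_1>z_2>0$ and $x\in R_{ij}$. The signed integral of $e^{-|\cdot|^2/2}$ over it is $r_{ij}m_{ij}$, where
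\begin{equation}\label{mass}
m_{ij}=\frac{h_ib}{r_{ij}}\int_{R_{ij}}\int_{z_1>z_2>0}
e^{-h_i^2(z_1^2-z_2^2)/2-z_2^2|x|^2/2}\,z_2^{n-2}\,dz_1\,dz_2\,dx.
\end{equation}
Let $m_0$ be the common value of $m_{ij}$ for $[-1,1]^n$, and put $f_{ij}=m_{ij}/m_0$. The total integral is the same for $K$ as for the hypercube, so
\[
\sum_{i<j}r_{ij}(f_{ij}+f_{ji})=2\cdot2^n\binom n2.
\]
By (A) and (\ref{angle}), $\bar\theta\le\pi/2$. So (D) follows once we show that, on every ridge,
\begin{equation}\label{local}
f_{ij}+f_{ji}\le2+\theta_{ij}-\frac\pi2.
\end{equation}

Suppose $\alpha=\alpha_{ij}>0$. We bound $f_{ij}$ using Rogers's dissection \cite{Rogers}, in the Gaussian form used in \cite{Zw}. For a chain of faces $R_{ij}=G_2\supset\dots\supset G_n$, with $G_k$ of codimension $k$, let $a_k$ be the point of $G_k$ nearest the origin. The nondegenerate simplices $\operatorname{conv}\{a_2,\dots,a_n\}$ tile $R_{ij}$. On one of them, write $z_2x=\sum_{k\ge2}(z_k-z_{k+1})a_k$ with $z_2\ge\dots\ge z_n\ge z_{n+1}=0$. The uniform probability measure on the simplex becomes $(n-2)!\,z_2^{2-n}dz_3\cdots dz_n$. Since $\langle a_k,a_l\rangle\ge|a_k|^2$ for $l\ge k$,
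\[
\tfrac12z_2^2|x|^2\ge\sum_{k\ge2}|a_k|^2D_k,\qquad\text{where }D_k=\tfrac12(z_k^2-z_{k+1}^2).
\]
Moreover $|a_2|\ge\rho$, $|a_3|\ge w:=\max(\rho,\sqrt3)$, and $|a_k|^2\ge k$. For the hypercube all of these are equalities. As $\sum_{k\ge1}kD_k=\frac12\sum_kz_k^2$, we conclude that
\begin{equation}\label{order}
f_{ij}\le h_ib\ \mathbb E\exp\bigl(-(h_i^2-1)D_1-(\rho^2-2)D_2-(w^2-3)D_3\bigr),
\end{equation}
where $z_1>\dots>z_n$ are now the ordered absolute values of $n$ independent standard Gaussians. The three coefficients in parentheses are nonnegative.

The expectation in (\ref{order}) is largest when $n=3$, by a standard hazard rate comparison. Indeed, for $n>3$, condition on $a=z_4^2/2$. The numbers $z_k^2/2-a$, for $k\le3$, are then an ordered sample from the density proportional to $(y+a)^{-1/2}e^{-y}$ on $y>0$, and the case $n=3$ corresponds to $a=0$. The hazard rate is $\mu(y+a)$, where $1/\mu(y)=\int_0^\infty(1+t/y)^{-1/2}e^{-t}dt$, so $\mu$ is decreasing. The increasing map $T$ that carries the law for $0$ to the law for $a$ thus satisfies $T(y)\ge y$ and $T'(y)=\mu(y)/\mu(T(y)+a)\ge1$. Hence it can only enlarge $D_1,D_2,D_3$.

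For $n=3$, substitute $X=(h_iz_1,bz_2,dz_3)$ with $d^2=w^2-\rho^2$. The right side of (\ref{order}) becomes $12/(\pi d)$ times the solid angle of the cone $0<X_2<X_1\tan\alpha$, $0<X_3<dX_2/b$. In spherical coordinates, and by continuity if $d=0$, this gives
\begin{equation}\label{solid}
f_{ij}\le\frac{12}\pi\int_0^\alpha\Bigl(\rho^2\Bigl(\frac{\sin^2\alpha}{\sin^2\phi}-1\Bigr)+w^2\Bigr)^{-1/2}d\phi.
\end{equation}
The right side decreases in both $\rho$ and $w$, and it equals $1$ for the hypercube. We know that $\rho\ge\sqrt2$, and that $\rho\ge\sec\alpha$ because $h_i\ge1$. We claim that
\begin{equation}\label{two}
f_{ij}\le\frac{12}\pi(1-\cos\alpha)\cot\alpha
\qquad\text{and}\qquad
f_{ij}\le1+\alpha-\frac\pi4.
\end{equation}

For the first bound, put $\rho=w=\sec\alpha$ in (\ref{solid}). For the second, when $\alpha\le\pi/4$, put $\rho^2=2$, $w^2=3$ and $\phi=t\alpha$. The ratio $\sin\alpha/\sin t\alpha$ decreases in $\alpha$, so comparison with $\alpha=\pi/4$ gives $f_{ij}\le4\alpha/\pi\le1+\alpha-\pi/4$. When $\alpha\ge\pi/4$, put $\rho=\sec\alpha$ and $w^2=3$, and write $\sigma=-\cos2\alpha\in[0,1)$. The substitution $\cot^2\psi=1+2\tan^2\phi\cot^2\alpha$ turns (\ref{solid}) into
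\[
f_{ij}\le\frac{12}\pi\int_{\pi/6}^{\pi/4}\frac{\sqrt{1-\sigma^2}\,d\psi}{1-\sigma(1-2\cos2\psi)}
\le\int_0^1\frac{\sqrt{1-\sigma^2}\,dy}{1-\sigma y}\le\sqrt{1+\sigma}.
\]
The middle step holds because $1-2\cos2\psi$ is convex and runs from $0$ to $1$, and the last step is the Cauchy--Schwarz inequality. Finally, $\sqrt{1+\sigma}=\sqrt2\sin\alpha\le1+\alpha-\pi/4$ by concavity. This establishes (\ref{two}).

If $\alpha_{ij}$ and $\alpha_{ji}$ are both nonnegative, then (\ref{local}) follows from the second bound in (\ref{two}), which is trivial at $\alpha=0$. Otherwise we may assume $\alpha_{ji}=-\alpha'<0$, so that $\alpha=\theta+\alpha'$ with $\theta=\theta_{ij}$, and $h_j>h_i$. In (\ref{mass}) we have $h_ib=h_i^2\tan\alpha$, and
\[
h^2\int_{z_2}^\infty e^{-h^2(z_1^2-z_2^2)/2}\,dz_1=\int_0^\infty\frac{e^{-t}\,dt}{\sqrt{z_2^2+2t/h^2}}
\]
increases with $h$. Hence $-f_{ji}/\tan\alpha'\ge f_{ij}/\tan\alpha$. With the first bound in (\ref{two}), this gives
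\[
f_{ij}+f_{ji}\le f_{ij}\Bigl(1-\frac{\tan\alpha'}{\tan\alpha}\Bigr)\le\frac{12}{\pi M},
\qquad M=(1+\cos\alpha)(\cot\theta+\tan\alpha).
\]
Put $\eta=2-\pi/2$. Since $12/\pi<3.82$, it is enough to show that $(\eta+\theta)M>3.82$.

For $0\le\kappa\le2$, the function $\kappa\cos\alpha+\tan\alpha+\sin\alpha$ is increasing, because $\sec^2\alpha+\cos\alpha\ge2$. Taking $\kappa=\min(2,\cot\theta)$ and using $\alpha>\theta$, we get
\[
M\ge\frac2{\sin2\theta}+\kappa\cos\theta+\sin\theta.
\]
Recall that $1/\sin t\ge1/t+t/6$ on $(0,\pi)$. If $\kappa=2$, then $\theta<\frac12$ and $2\cos\theta+\sin\theta\ge2+\theta/3$. So $M\ge1/\theta+2+\theta$, and the arithmetic--geometric mean inequality gives
\[
(\eta+\theta)M\ge1+2\eta+2\sqrt{\eta(2+\eta)}>3.89.
\]
If $\kappa=\cot\theta$, then $M\ge2/\sin2\theta+1/\sin\theta\ge2/\theta+5\theta/6$. Using $\theta^2\ge\frac32\theta-\frac9{16}$, we get in the same way
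\[
(\eta+\theta)M\ge\tfrac{49}{32}+2\sqrt{\tfrac53\eta\bigl(\eta+\tfrac32\bigr)}>3.87.
\]
This proves (\ref{local}), and with it (D).

\medskip
One may ask whether Swan's value $2^k$ is also a lower bound for $k$-dimensional slices when $k\ge3$. For general symmetric polytopes it is not: the product of a $k$-dimensional cross-polytope and a cube has an orientation in which every slice has $2k$ vertices. For \textit{simple} symmetric polytopes, it holds when $k=2$ by (A) and when $k=n$ by \cite{BL}. It also holds for $(n,k)=(4,3)$ by (C), since a simple $3$-polytope with $f$ facets has $2f-4$ vertices. So it is true for every $k$ when $n\le4$. The cases $3\le k<n$ with $n\ge5$ are not settled here.

\end{document}
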